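# Multifractal Default Times under Common Noise and Contagion: A Universal Spectrum with Applications to Interbank Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the timing of defaults in an infinite-population interbank market with constant volatilities, a common noise of weight $\rho\in(0,1)$, and default contagion of arbitrary strength. Banks may use any feedback that is Lipschitz in their own reserve, including the risk-sensitive mean field equilibrium of Ren and Firoozi. Provided the market does not fail entirely at time zero, we prove that the conditional law of the default time is singular and multifractal. Its spectrum of exponents above $1/2$ is given by a large deviation rate function that depends on $\rho$ alone.

Outside a closed set of critical times, the local exponent of the loss is determined by the common noise, and its optimal Hölder exponent exceeds $1/2$. The critical set has dimension at most $1/2$. It is countable in the linear-Gaussian model and empty without contagion. Away from it, two banks default within time $r$ of each other with conditional probability $r^{\chi+o(1)}$, where $\chi=\pi/(\pi+2\arcsin\rho^2)$. Neither risk aversion nor contagion changes these exponents. With zero drift, the results describe the free boundary of the supercooled Stefan problem with transport noise.

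*Keywords:* mean field games, common noise, risk sensitivity, contagion, default clustering, stochastic Fokker-Planck equation, multifractal spectrum.

## 1. Introduction

### 1.1. Literature Review

Mean field game (MFG) theory describes the equilibria of large populations through a representative agent (Huang et al., 2006; Lasry and Lions, 2007). Carmona et al. (2015) apply it to interbank lending, with default occurring when a bank's log-reserve reaches a threshold. Ren and Firoozi (2024) give the banks an exponential cost, as in the risk-sensitive games of Tembine et al. (2014). They solve a stochastic Fokker-Planck equation numerically to obtain the default probability along a given path of the common noise. Their aim is to learn how risk aversion and common shocks shape defaults.

The same conditional probability is the loss process of a large credit portfolio (Bush et al., 2011; Ledger, 2014). Hambly et al. (2019) and Nadtochiy and Shkolnikov (2019) add contagion, which can make the loss jump. Without common noise this leads to the supercooled Stefan problem. For a broad class of initial data, its physical solution is continuously differentiable between singular times (Delarue et al., 2022). Ledger and Søjmark (2020, 2021, 2024) include a common noise and study existence, uniqueness under weak feedback, and blow-ups. Whether defaults cluster because of common factors or because of contagion is also a central empirical question (Azizpour et al., 2018).

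The closest mathematical results concern the model without contagion. Burdzy and Nualart (2002) study the exit distribution from a domain bounded by a Brownian path. Krylov (2013) and Benjamini and Shamov (2016) prove that such conditional hitting laws are singular, and the latter ask for sharper bounds on their dimension. Krylov (2003a, 2003b) shows that the conditional density is Hölder continuous at the boundary, with an exponent that can be very small; see also Gerencsér (2019). Mallein and Miłoś (2018) construct the almost sure survival exponent of a Brownian motion above a frozen Brownian path and prove that it exceeds $1/2$. These works give no multifractal spectrum, and their barrier is independent of the loss.

### 1.2. Problem Description

Let $L_t$ be the conditional probability of default by time $t$. We ask how the increments $L_{t+r}-L_{t-r}$ scale as $r\downarrow0$, and which model parameters control the scaling. The local exponent at $t$ is, roughly, the number $h$ for which the increment is $r^h$.

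The contributions are as follows. They hold for every solution of the model in Section 2, which has constant volatilities, a Lipschitz drift, $0<\rho<1$ and $L_0<1$.

- **Spectrum (Theorem 10).** There is a convex rate function $I$, depending only on $\rho$, with the following property. For each $h$ with $I(h-\frac12)<1$, the times with local exponent $h$ almost surely have Hausdorff dimension $1-I(h-\frac12)$. This covers both the increasing and the decreasing branch. The measure $dL$ is singular for every strength of contagion.
- **Universality (Theorems 8 and 9).** Outside a closed set of critical times of dimension at most $1/2$, the exponent at time $t$ is a functional of the common noise just before $t$. The functional does not involve the strategy, the initial law or the contagion.
- **Clustering (Theorem 11).** On compact intervals without critical times, we obtain the scaling of all real moments of the increments. The second moment gives an explicit exponent for nearly simultaneous defaults, from which $\rho$ can be recovered.

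The function $I$ is defined by a large deviation limit, and we have no closed form for it. We do not compute the exponents at critical times.

Constructing an exponent by subadditivity and converting it into a dimension by second moments is a familiar scheme for planar Brownian motion (Lawler, 1996). Two further difficulties arise here. The decreasing branch requires a converse to subadditivity, which we obtain from hypercontractivity. In addition, contagion makes the barrier depend on the unknown loss, which must be shown to be smoother than the noise.

### 1.3. Paper Organization

Section 2 presents the model. Section 3 constructs $I$ and studies the exceptional times of the common noise. Section 4 removes the effect of contagion and control. Section 5 derives the results on default clustering, and Section 6 concludes.

## 2. Infinite-Population Model

### 2.1. Dynamics

Fix $T>0$, $\sigma>0$, $\rho\in(0,1)$, a contagion strength $\alpha\ge0$ and a threshold $\theta$. The log-reserve of bank $i$, its default time and the loss satisfy

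$$x^i_t=x^i_{0-}+\int_0^tV(s,x^i_s)\,ds+\sigma\sqrt{1-\rho^2}\,w^i_t+\sigma\rho\,w^0_t-\alpha L_t, \tag{1}$$

$$\tau^i=\inf\{t\ge0:x^i_t\le\theta\},\qquad L_t=\mathbb P(\tau^i\le t\mid\mathcal F^0_T). \tag{2}$$

Equation (1) continues to define $x^i$ after default. For $V=0$ and $\alpha>0$, this is the probabilistic form of the supercooled Stefan problem with transport noise, and $\alpha L$ is the displacement of the front (Ledger and Søjmark, 2024).

### 2.2. Filtration and Control

The following assumptions are in force throughout.

**Assumption 1.** The market filtration $(\mathcal F^0_t)$ satisfies the usual conditions, and $w^0$ is a Brownian motion in it. The pairs $(x^i_{0-},w^i)$ are i.i.d. and independent of $\mathcal F^0_T$. Each $w^i$ is a Brownian motion independent of $x^i_{0-}$. The process $L$ is càdlàg and $(\mathcal F^0_t)$-adapted, and $L_0<1$ almost surely.

**Assumption 2.** The drift $V$ is $(\mathcal F^0_t)$-progressive, and $\sup_t|V(t,0)|<\infty$ almost surely. There is a constant $K_0$ with $|V(t,x)-V(t,y)|\le K_0|x-y|$.

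The market filtration may be larger than that of $w^0$. We assume neither uniqueness nor a selection rule for the jumps of $L$. The model is called *linear-Gaussian* if $V$ is affine in $x$ and $x^i_{0-}$ is Gaussian.

### 2.3. Cost Functional

In the interbank game, $V(t,x)=a(\bar x_t-x)+u(t,x)+b(t)$. Here $\bar x$ is the conditional mean of the log-reserves, $u$ is the transaction rate and $b$ is a bounded liquidity term. A bank minimizes $\gamma\log\mathbb E\exp(C/\gamma)$, where $C$ is a quadratic cost in $x^i-\bar x$ and $u$, and $1/\gamma$ is the degree of risk aversion.

For $\alpha=0$, the equilibrium feedback of Ren and Firoozi (2024) is affine in $(x^i,\bar x)$ with continuous coefficients. It satisfies Assumption 2 for every $\gamma$ for which their coefficient equations are solvable. The contagion term cancels from $x^i-\bar x$, so it does not enter the cost directly. Our proofs do not use optimality.

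Solutions exist for every $\alpha$ when, for example, $u=-k(t)(x^i-\bar x)$ with $k$ continuous and the initial law is a nondegenerate Gaussian. In that case $x^i+\alpha L$ does not depend on $L$. The right side of (2) is then a monotone map on the complete lattice of adapted, nondecreasing, càdlàg, $[0,1]$-valued processes, and Tarski's theorem applies.

### 2.4. Local Exponents and Normalization

**Definition 1.** For $t\in(0,T)$, let

$$\Delta_r(t)=L_{t+r}-L_{t-r},\qquad H(t)=\liminf_{r\downarrow0}\frac{\log\Delta_r(t)}{\log r}.$$

A time is *regular* if $L$ is Hölder continuous of some order greater than $1/2$ on a neighbourhood of it. The regular times form an open set $\mathcal R$. The times in $\mathcal K=(0,T)\setminus\mathcal R$ are *critical*.

We write $\dim$ for Hausdorff dimension, and time intervals $J$ always have positive length. We use three standard facts (Falconer, 2003, Chapter 4):

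- The set $\{H\le h\}$ has dimension at most $h$.
- A Borel set of positive $dL$-measure on which $H\ge h$ has dimension at least $h$.
- A measure of finite $d$-energy gives no mass to sets of dimension less than $d$.

Put $X=(x^i-\theta)/(\sigma\sqrt{1-\rho^2})$, $B=w^i$, $W=w^0$ and $\tau=\tau^i$. Then

$$X_t=X_{0-}+\int_0^tv(s,X_s)\,ds+B_t+\beta W_t-\lambda L_t,\qquad \beta=\frac{\rho}{\sqrt{1-\rho^2}},\quad\lambda=\frac{\alpha}{\sigma\sqrt{1-\rho^2}}, \tag{3}$$

where $v$ satisfies Assumption 2 with the same $K_0$. The symbols $\mathsf P$ and $\mathsf E$ refer to $(X_{0-},B)$ alone, with the market $(W,L,v)$ frozen. Almost surely, $L_t=\mathsf P(\tau\le t)$ for all $t$.

The letter $K$ denotes finite constants that may change between lines and may depend on the frozen market.

## 3. Survival above a Brownian Barrier

### 3.1. The Survival Functional

Let $\Phi$ be the standard normal distribution function. For $\psi(0)=0$, put $\|\psi\|^2=\int_0^1\psi'(u)^2du$. We use the following facts about Gaussian measures; see Barbato (2005) for (G1) and Bogachev (1998) for the others.

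- **(G1) FKG inequality.** Events that are increasing in a Brownian path are positively correlated. So are decreasing events.
- **(G2) Log-concavity.** If $Z$ is Gaussian and $E$ is a convex Borel set, then $f\mapsto P(Z+f\in E)$ is log-concave.
- **(G3) Ehrhard's inequality.** If $G$ is a continuous convex function of a Brownian path, then $y\mapsto\Phi^{-1}(P(G\le y))$ is concave.
- **(G4) Concentration.** If $|G(\omega+\psi)-G(\omega)|\le c\|\psi\|$, then $P(\pm(G-EG)>y)\le e^{-y^2/(2c^2)}$ for $y>0$.
- **(G5) Hypercontractivity.** If $Y,Y'$ are jointly Gaussian and standard, with correlation in $[0,\varrho]$, then $\|E[\phi(Y')\mid Y]\|_{1+1/\varrho}\le\|\phi(Y')\|_{1+\varrho}$.
- **(G6) Zero-one law.** An event invariant under translation by a dense subgroup of the Cameron-Martin space has probability $0$ or $1$.

For a continuous function $f$ and $0\le s\le s'$, define

$$F_f(s,s')=-\log\mathsf P\big(B_u+f_u>0\text{ for all }u\in[e^{-s'},e^{-s}]\big),\qquad F_f(s)=F_f(0,s).$$

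This quantity is finite. It decreases with $f$, increases with the interval $[s,s']$, and is convex in $f$ by (G2). Brownian scaling of $f$ translates the interval $[s,s']$.

**Lemma 1.**

(a) *$F_f(s,s'')\le F_f(s,s')+F_f(s',s'')$ for $s\le s'\le s''$.*

(b) *If $|f-\tilde f|\le|\psi|$ on $[e^{-s'},e^{-s}]$, then*
$$\Big|\sqrt{F_f(s,s')}-\sqrt{F_{\tilde f}(s,s')}\Big|\le\|\psi\|/\sqrt2 .$$
*In particular, the left side is at most $c$ if $|f-\tilde f|\le ce^{-s'/2}$ there.*

(c) *If the possibly degenerate intervals $[s_j,s_j']\subset[s,s']$, $j\le n$, are separated by gaps of length at least $g>0$, then*
$$F_f(s,s')\ge\tanh(g/4)\sum_jF_f(s_j,s_j').$$

*Proof.* Part (a) is (G1).

For (b), we may replace $\psi$ by $|\psi|$. The Cameron-Martin formula and Hölder's inequality give, for $p>1$,
$$F_{\tilde f}\ge F_{f+\psi}\ge\frac{F_f}{p}-\frac{\|\psi\|^2}{2(p-1)}.$$
If $\sqrt{F_f}>\|\psi\|/\sqrt2$, the supremum over $p$ is $(\sqrt{F_f}-\|\psi\|/\sqrt2)^2$. Exchanging $f$ and $\tilde f$ proves the first claim. For the second, take $\psi(u)=ce^{s'/2}(u\wedge e^{-s'})$.

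Part (c) is a checkerboard estimate in the sense of Guerra et al. (1975). The process $Y_s=e^{s/2}B_{e^{-s}}$ is stationary and Markov, with correlation $e^{-|s-s'|/2}$. Order the intervals increasingly, and let $E_j$ be the survival event for the $j$th. Put $\varrho=e^{-g/2}$, $\phi_j=\mathsf P(E_j\cap\dots\cap E_n\mid Y_{s_j})$ and $\phi_{n+1}=1$. Since
$$\frac1{1+\varrho}-\frac1{1+1/\varrho}=\tanh(g/4),$$
the Markov property, Hölder's inequality and (G5) give
$$\|\phi_j\|_{1+\varrho}\le\big\|1_{E_j}\mathsf E[\phi_{j+1}\mid Y_{s_j'}]\big\|_{1+\varrho}\le\mathsf P(E_j)^{\tanh(g/4)}\|\phi_{j+1}\|_{1+\varrho}.$$
Iterate, and use $\mathsf P(\bigcap_jE_j)\le\|\phi_1\|_{1+\varrho}$. ∎

The next lemma is a version of the square root law of Krylov (2003b). For a path $\omega$, put
$$\omega^*_u=\max_{u'\le u}|\omega_{u'}|,\qquad N_n(\omega)=\frac1n\sum_{j=1}^ne^{j/2}\omega^*_{e^{-j}}.$$

**Lemma 2.** *For $y>0$, $\mathbb P(N_n(W)>2+y)\le e^{-ny^2/18}$. Moreover, if $N_n(\omega)\le N$, $c>0$ and $e^{-n}\le R\le1$, then*
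$$\mathsf P\big(B_u+c(\sqrt u+\omega^*_u)>0\text{ on }[e^{-n},R]\big)\le\Phi\big(c(1+2N)\big)^{\tanh(1/4)\,(n/2-\log(1/R))}.$$

*Proof.* The functional $N_n$ is a seminorm, and $\mathbb EN_n(W)=\mathbb EW_1^*\le2$. Put $b_j^2=\int_{e^{-j-1}}^{e^{-j}}\psi'(u)^2du$. By the Cauchy-Schwarz inequality,
$$N_n(\psi)\le\frac1n\sum_{m\ge0}e^{-m/2}\sum_{j=1}^nb_{j+m}\le\frac{3\|\psi\|}{\sqrt n}.$$
Now (G4) gives the first claim.

At least $n/2$ indices $j\le n$ satisfy $e^{j/2}\omega^*_{e^{-j}}\le2N$, and at most $\log(1/R)$ indices satisfy $e^{-j}>R$. Apply Lemma 1(c), with $g=1$, to the points $j$ that have the first property and not the second. ∎

### 3.2. The Rate Function

Write $F=F_{\beta W}$. The number $\kappa_0$ below is the exponent of Mallein and Miłoś (2018), who proved its existence and the bound $\kappa_0>1/2$. We need the large deviations around it.

**Theorem 3.** *There are $\kappa_0>1/2$ and a convex function $I:(0,\infty)\to[0,\infty)$, depending only on $\rho$, with the following properties.*

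(i) *$F(s)/s\to\kappa_0$ almost surely, and*
$$I(\kappa)=\begin{cases}-\lim_{s\to\infty}s^{-1}\log\mathbb P(F(s)\le\kappa s),&\kappa\le\kappa_0,\\ -\lim_{s\to\infty}s^{-1}\log\mathbb P(F(s)\ge\kappa s),&\kappa\ge\kappa_0.\end{cases}$$

(ii) *$I$ vanishes only at $\kappa_0$, and tends to infinity at $0$ and at $\infty$. Hence the equation $I=1$ has exactly two roots, $\kappa_-<\kappa_0<\kappa_+$.*

(iii) *$\min_\kappa\{\kappa+I(\kappa)\}=1/2$, and the minimum is attained at a single point $\kappa_1\in(\kappa_-,1/2)$.*

(iv) *$\min_\kappa\{2\kappa+I(\kappa)\}=\chi(\rho):=\pi/(\pi+2\arcsin\rho^2)$.*

*Proof.* **Step 1: the typical value.** The family $F(s,s')$ is subadditive and is driven by the stationary ergodic process $e^{s/2}W_{e^{-s}}$. Lemma 1(b) with $\tilde f=0$ gives $\mathbb EF(1)<\infty$. By Kingman's theorem, $F(s)/s$ converges to a constant $\kappa_0$ almost surely and in $L^1$.

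Since $B+\beta W$ is a multiple of a Brownian motion, the arcsine law gives
$$\mathbb Ee^{-F(s)}=\pi^{-1}\arcsin e^{-s/2}. \tag{4}$$
Jensen's inequality yields $\kappa_0\ge1/2$.

**Step 2: existence of the limits.** For $\kappa>0$, put
$$J^\pm_s(\kappa)=-s^{-1}\log\mathbb P(\pm F(s)\ge\pm\kappa s).$$
This is finite, because Wiener measure has full support. Let $\underline I^\pm$ and $\overline I^\pm$ be its lower and upper limits as $s\to\infty$.

Fix $\vartheta\in[0,1]$ and positive $\kappa,\kappa',\kappa''$ with $\pm(\vartheta\kappa+(1-\vartheta)\kappa'-\kappa'')>0$. We claim that, for all large $\ell$ and $\ell'$,
$$\overline I^\pm(\kappa'')\le\vartheta J_\ell^\pm(\kappa)+(1-\vartheta)J^\pm_{\ell'}(\kappa'). \tag{5}$$

For the minus sign, cover $[0,s]$ by $\lceil\vartheta s/\ell\rceil$ consecutive intervals of length $\ell$ and $\lceil(1-\vartheta)s/\ell'\rceil$ of length $\ell'$. Require $F\le\kappa\ell$ on each interval of the first kind and $F\le\kappa'\ell'$ on each of the second. Lemma 1(a) then gives $F(s)\le\kappa''s$ for large $s$. The requirements are increasing in $W$, so (G1) proves (5).

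For the plus sign, place $\lfloor\vartheta s/(\ell+g)\rfloor$ and $\lfloor(1-\vartheta)s/(\ell'+g)\rfloor$ such intervals inside $[0,s]$, with gaps $g$, and reverse the requirements. Choose $g$ large, and then $\ell$ and $\ell'$ large. Lemma 1(c) gives $F(s)\ge\kappa''s$ for large $s$, and (G1) applies again.

Thus $\overline I^\pm$ is finite, and (5) also holds with $\underline I^\pm$ in place of $J^\pm$. Let $I^+$ be the left-continuous version of the nondecreasing function $\overline I^+$. By (5), $I^+$ is convex, and hence continuous. Also
$$I^+(\kappa)\le\underline I^+(\kappa)\le\overline I^+(\kappa)\le I^+(\kappa+),$$
so $J_s^+\to I^+$. In the same way $J_s^-\to I^-$, the right-continuous version of $\overline I^-$.

By Step 1 and continuity, $I^+=0$ on $(0,\kappa_0]$ and $I^-=0$ on $[\kappa_0,\infty)$. The convex function $I=I^++I^-$ satisfies (i).

**Step 3: growth.** Lemma 1(b) and (G4), applied to $\sqrt{F(s)}$, give
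$$I(\kappa)\ge(\sqrt\kappa-\sqrt{\kappa_0})^2/\beta^2.$$
By Lemma 2, for each $N>2$ there is $c_N>0$ such that $N_n(W)\le N$ implies $F(n)\ge c_Nn$. Hence $I(\kappa)\ge(N-2)^2/18$ for all small $\kappa$. This proves (ii).

**Step 4: moments.** For $q>0$,
$$-\lim_{s\to\infty}s^{-1}\log\mathbb Ee^{-qF(s)}=\min_\kappa\{q\kappa+I(\kappa)\}. \tag{6}$$
Indeed, the expectation is at least $e^{-q\kappa s}\mathbb P(F(s)\le\kappa s)$. For the matching upper bound, split the values of $F(s)/s$ into $[\kappa_0,\infty)$ and short subintervals of $[0,\kappa_0]$, and use (i). By (4), the minimum for $q=1$ is $1/2$.

By (G3), the function $\kappa\mapsto(2s)^{-1/2}\Phi^{-1}(\mathbb P(F(s)\le\kappa s))$ is concave. On $(0,\kappa_0)$ it converges to $-\sqrt{I}$. Therefore $\sqrt I$ is convex and strictly decreasing on $(0,\kappa_0]$.

It follows that $I$ is strictly convex there, so the minimizer $\kappa_1$ is unique. It also follows that $I(\kappa)=O((\kappa_0-\kappa)^2)$ as $\kappa\uparrow\kappa_0$. Thus $\kappa+I(\kappa)<\kappa_0$ just below $\kappa_0$, which gives $\kappa_0>1/2$ and $\kappa_1<\kappa_0$. Finally, $0<I(\kappa_1)=1/2-\kappa_1<1$. This proves (iii).

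For $q=2$, take two independent copies $B^1,B^2$ of $B$. The processes $B^1+\beta W$ and $B^2+\beta W$ have correlation $\rho^2$. So $\mathbb Ee^{-2F(s)}$ is the probability that a planar Brownian motion stays in a wedge of angle $\varphi=\pi/2+\arcsin\rho^2$ during $[1,e^s]$.

From an interior point $z$, the probability of staying in the wedge for time $t$ is at most $K(|z|^2/t)^{\pi/(2\varphi)}$, and is asymptotic to a positive multiple of $t^{-\pi/(2\varphi)}$ (Spitzer, 1958; Bañuelos and Smits, 1997). Integrating over the position at time $1$ and using (6) proves (iv). ∎

### 3.3. Exceptional Times of the Common Noise

Extend $W$ to $[-1,0]$ by an independent Brownian motion. For $t\in[0,T]$, define
$$\omega^t_u=W_{t-u}-W_t\quad(0\le u\le1),\qquad F^t=F_{\beta\omega^t}.$$
Each $\omega^t$ is a Brownian motion. By Lévy's modulus of continuity, almost surely for all large $n$,
$$|t-t'|\le e^{-n}/n^2\quad\Longrightarrow\quad\max_u|\omega^t_u-\omega^{t'}_u|\le e^{-n/2}. \tag{7}$$
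Apply Lemma 2 with $y=6$ on a grid of mesh $e^{-n}/n^2$. The Borel-Cantelli lemma and (7) show that, almost surely for all large $n$,
$$\sup_{t\le T}N_n(\omega^t)\le9. \tag{8}$$

Let $U_s(\kappa)=\{t:F^t(s)\le\kappa s\}$ if $\kappa\le\kappa_0$, and $U_s(\kappa)=\{t:F^t(s)\ge\kappa s\}$ if $\kappa>\kappa_0$.

**Theorem 4.**

(i) *Almost surely, for all $\kappa,\varepsilon>0$ and all large $s$, the set $U_s(\kappa)$ is covered by at most $e^{s(1-I(\kappa)+\varepsilon)}$ intervals of length $e^{-s}$. In particular, it is eventually empty if $\kappa\notin[\kappa_-,\kappa_+]$.*

(ii) *Fix $\kappa\in(\kappa_-,\kappa_+)$. Almost surely, for every interval $J\subset[0,T]$,*
$$\dim\{t\in J:\lim_sF^t(s)/s=\kappa\}=\dim\{t\in J:\liminf_sF^t(s)/s=\kappa\}=1-I(\kappa).$$

*Proof.* For $\kappa=\kappa_0$, part (i) is trivial, and part (ii) follows from Theorem 3(i) and Fubini's theorem. Assume $\kappa\ne\kappa_0$.

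**Step 1: covering.** Take a rational $\kappa'$ strictly between $\kappa$ and $\kappa_0$. Put $n=\lfloor s\rfloor$ if $\kappa<\kappa_0$, and $n=\lceil s\rceil$ otherwise. Suppose that $t\in U_s(\kappa)$ and $s$ is large. By (7) and Lemma 1(b), the nearest point of the grid of mesh $e^{-n}/n^2$ lies in $U_n(\kappa')$.

The expected number of grid points in $U_n(\kappa')$ is $e^{n(1-I(\kappa'))+o(n)}$. Markov's inequality and the Borel-Cantelli lemma give (i), on letting $\kappa'\to\kappa$. Using these covers for all large integers $s$, we also obtain
$$\begin{aligned}\dim\{t:\liminf_sF^t(s)/s\le\kappa\}&\le(1-I(\kappa))^+&&(\kappa<\kappa_0),\\ \dim\{t:\limsup_sF^t(s)/s\ge\kappa\}&\le(1-I(\kappa))^+&&(\kappa>\kappa_0).\end{aligned} \tag{9}$$
This is the upper bound in (ii). For the lower bound, it suffices to treat a fixed compact interval $J$.

**Step 2: independent blocks.** Put $s_k=k(k+1)/2$, $r_k=e^{-s_k}$ and $k'=k-\sqrt k$. The $k$th block at time $t$ is
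$$\eta^{t,k}_u=r_{k-1}^{-1/2}\big(\omega^t_{r_{k-1}u}-\omega^t_{r_k}\big),\qquad e^{-k}\le u\le1.$$
For fixed $t$, the blocks are independent, and the $k$th has the law of $\eta=W-W_{e^{-k}}$. Call it *good* if
$$\begin{aligned}&\eta_1\ge0,\quad\sqrt{F_{\beta\eta}(k')}\le\sqrt{\kappa k'}+\beta,\quad F_{\beta\eta}(k',k)\le C\sqrt k&&\text{when }\kappa<\kappa_0,\\ &\eta_1\le0,\quad\sqrt{F_{\beta\eta}(k')}\ge\sqrt{\kappa k'}-\beta&&\text{when }\kappa>\kappa_0.\end{aligned}$$

The event $|W_{e^{-k}}|>e^{-k'/2}$ has probability at most $2\exp(-e^{\sqrt k}/2)$. By Lemma 1(b) and Theorem 3, the second condition therefore has probability at least $e^{-kI(\kappa)-o(k)}$. Lemma 1(a) and (b) also give
$$\mathbb EF_{\beta\eta}(k',k)\le2\lceil\sqrt k\rceil\,\mathbb EF(1)+2\beta^2 .$$
For a large constant $C$, the third condition thus has probability at least $1/2$.

In each case the conditions are monotone in the same direction. By (G1), the probability $P_k$ of a good block satisfies
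$$P_k\ge e^{-kI(\kappa)-o(k)}. \tag{10}$$
For finitely many small $k$ we keep only the sign condition, so that every $P_k$ is positive.

Let $E_n$ be the compact set of $t\in J$ whose first $n$ blocks are good. Take $t\in\bigcap_nE_n$. Then $\omega^t_{r_k}=\sum_{j>k}r_{j-1}^{1/2}\eta_1^{t,j}$ has the prescribed sign for every $k$.

If $\kappa<\kappa_0$, monotonicity and Lemma 1(a) give $F^t(s_{k-1},s_k)\le\kappa k+O(\sqrt k)$. Since $s_{k+1}/s_k\to1$, summation yields $\limsup_sF^t(s)/s\le\kappa$.

If $\kappa>\kappa_0$, monotonicity gives $F^t(s_{k-1},s_k-\sqrt k)\ge\kappa k-O(\sqrt k)$. The gaps between these intervals tend to infinity. Discarding finitely many intervals and applying Lemma 1(c) yields $\liminf_sF^t(s)/s\ge\kappa$.

**Step 3: second moments.** Let $\nu_n(dt)=(P_1\cdots P_n)^{-1}1_{E_n}(t)\,dt$, so that $\mathbb E\nu_n(J)=|J|$. For $t<t'$, let $j$ be the least index with $r_j\le t'-t$.

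The blocks of $t'$ with index greater than $j$ use only increments of $W$ after time $t$. They are independent of all blocks of $t$. By (10), for each $\varepsilon>0$,
$$\frac{\mathbb P(t,t'\in E_n)}{(P_1\cdots P_n)^2}\le\frac1{P_1\cdots P_j}\le C_\varepsilon|t-t'|^{-I(\kappa)-\varepsilon}.$$

Hence $\mathbb E\nu_n(J)^2$ is bounded in $n$. So is the expected $d$-energy of $\nu_n$, for each $d<1-I(\kappa)$. Choose $d_m\uparrow1-I(\kappa)$. Let $\mathcal E$ be a sum of the $d_m$-energies with positive weights, small enough that $\sup_n\mathbb E\mathcal E(\nu_n)<\infty$.

By the Paley-Zygmund and Markov inequalities, for a large constant $C'$ the event
$$\Omega_0=\{\nu_n(J)\ge|J|/2\text{ and }\mathcal E(\nu_n)\le C'\text{ for infinitely many }n\}$$
has positive probability. On $\Omega_0$, a subsequence converges weakly to a nonzero measure $\nu$ on $\bigcap_nE_n$ with $\mathcal E(\nu)\le C'$.

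Consider the points of $\bigcap_nE_n$ at which $F^t(s)/s$ does not converge to $\kappa$. By Step 2, (9) and the strict monotonicity of $I$ on each side of $\kappa_0$, they form a countable union of sets of dimension less than $1-I(\kappa)$. They are therefore $\nu$-null, and the lower bound holds on $\Omega_0$.

**Step 4: probability one.** Adding a Lipschitz function to $W$ changes every $\sqrt{F^t(s)}$ by a bounded amount, so it preserves the sets in (ii). Translate $\Omega_0$ by a countable group of Lipschitz functions that is dense in the Cameron-Martin space. By (G6), the union of the translates has probability one. ∎

## 4. The Loss under Contagion and Control

In this section the market is frozen. We assume that $W$ satisfies Lévy's modulus, (8) and Theorem 4(i).

### 4.1. Time Reversal

Let $p(t,\cdot)$ be the density of $X_t$ on $\{\tau>t\}$ under $\mathsf P$, extended by zero to $(-\infty,0]$. This is the survival density described by the stochastic Fokker-Planck equation. Bounds on $p$ are understood for almost every spatial point.

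**Lemma 5.** *For $t>0$, the variable $X_t$ has a density under $\mathsf P$. For each $t_0>0$, there are $K$ and $y_0>0$ such that, for all $t\in[t_0,T]$,*
$$p(t,y)\le K\quad(y>0),\qquad p(t,y)\ge K^{-1}e^{-Ky^2}\quad(y\ge y_0).$$

*Proof.* Write $B_u=\mathring B_u+(u/t)\xi$ for $u\le t$, where $\xi=B_t$ is independent of the bridge $\mathring B$. Fix $(X_{0-},\mathring B)$. The difference between the solutions for two values of $\xi$ solves a linear equation with coefficient bounded by $K_0$. So each $X_u$ is nondecreasing in $\xi$, and the difference quotients of $\xi\mapsto X_t$ lie in $[e^{-K_0T},e^{K_0T}]$. This gives the density and its upper bound.

Next, $\mathsf P(\tau>T)>0$. Indeed, $L_0<1$ means that $\mathsf P(X_0>0)>0$, and the drift can be removed by Girsanov's theorem. The path $\beta W-\lambda L$ is bounded and right-continuous at $0$. A Brownian path close to a sufficiently steep line therefore keeps the bank alive.

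Choose $y_0$ such that $c=\mathsf P(\tau>T,\ \sup_{[0,T]}(|X|+|B|)\le y_0)>0$. With probability at least $c$, the pair $(X_{0-},\mathring B)$ admits a value $|\xi|\le y_0$ for which $\tau>t$ and $0<X_t\le y_0$. Increasing $\xi$ preserves survival. It reaches any $y\ge y_0$ at a value with $|\xi|\le y_0+e^{K_0T}y$. The Gaussian density of $\xi$ gives the lower bound. ∎

Fix $0<R<t$ with $R\le1$, and put $\hat B_u=B_{t-u}-B_t$. Let $\hat X^x_u$ be the position at time $t-u$ of the solution of (3) that equals $x$ at time $t$. Gronwall's lemma gives, for $u\le R$,
$$\big|\hat X^x_u-x-\hat B_u-\beta\omega^t_u-\lambda(L_t-L_{t-u})\big|\le Ku(1+|x|+\hat B^*_R). \tag{11}$$

The flow from time $t-R$ to time $t$ is independent of the past, and its difference quotients lie in $[e^{-K_0R},e^{K_0R}]$. A change of variables shows that, for any Borel set $E$ of paths,
$$\mathsf P\big(\tau>t-R,\ (X_{t-u})_{u\le R}\in E\big)=e^{\vartheta K_0R}\int_{\mathbb R}\mathsf E\big[p(t-R,\hat X^x_R);\ \hat X^x\in E\big]dx \tag{12}$$
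for some $\vartheta\in[-1,1]$. In particular,
$$p(t,x)\le e^{K_0R}\,\mathsf E\big[p(t-R,\hat X^x_R);\ \hat X^x>0\text{ on }[0,R]\big]. \tag{13}$$

### 4.2. A Criterion for Regular Times

We first show that a loss no rougher than the common noise forces the density to vanish at the threshold.

**Lemma 6.** *Let $A\subset[t_0,T]$, where $t_0>0$. Suppose that, for some $K$ and $u_0>0$,*
$$L_t-L_{t-u}\le K\big(\sqrt u+(\omega^t)^*_u\big)\qquad(t\in A,\ u\le u_0). \tag{14}$$
*Then there are $K',\delta>0$ such that $p(t,x)\le K'x^\delta$ for all $t\in A$ and $x>0$.*

*Proof.* Let $n$ be large, $0<x\le e^{-n/2}$ and $R=1/n$. The event $\hat B^*_R>1$ has probability at most $4e^{-n/2}$. Outside it, (11) and (14) give
$$\hat X^x_u\le\hat B_u+K\big(\sqrt u+(\omega^t)^*_u\big)\qquad(e^{-n}\le u\le R).$$
Now (13), Lemma 5, Lemma 2 and (8) yield $p(t,x)\le Ke^{-cn}$ for some $c>0$, uniformly in $t\in A$. This proves the claim for small $x$. Lemma 5 covers the remaining $x$. ∎

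The next proof begins by absorbing the feedback term, as in the weak feedback estimates of Ledger and Søjmark (2020).

**Lemma 7.** *Let $t_0\in(0,T)$, $\varepsilon>\lambda(L_{t_0}-L_{t_0-})$ and $\lambda M<1$. If $p(t,x)\le M$ for $x<\varepsilon$ and all $t$ near $t_0$, then $t_0\in\mathcal R$.*

*Proof.* Let $t-u<t$ lie in a short interval $J$ around $t_0$. Let $X^0$ solve (3) from the value $0$ at time $t-u$. A bank at $x>0$ at time $t-u$ stays above $X^0+e^{-K_0u}x$ until time $t$. It can default in $(t-u,t]$ only if
$$x\le S:=e^{K_0u}\lambda(L_t-L_{t-u})+K\big(u+(\omega^t)^*_u+\hat B^*_u\big).$$
The variable $S$ is independent of the past at time $t-u$, so
$$L_t-L_{t-u}\le\mathsf E\int_0^Sp(t-u,x)\,dx\le M\,\mathsf ES+\mathsf P(S\ge\varepsilon). \tag{15}$$

Choose $J$ so short that $e^{K_0|J|}\lambda M<1$ and the nonrandom part of $S$ stays below some $\varepsilon'<\varepsilon$. Markov's inequality gives $\mathsf P(S\ge\varepsilon)\le K\sqrt u$. Moving the loss term in $M\,\mathsf ES$ to the left side proves (14) near $t_0$.

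By Lemma 6, $p(t,x)\le Kx^\delta$ near $t_0$. Insert this in the first inequality of (15). With (14) and Lévy's modulus, we get
$$L_t-L_{t-u}\le K\,\mathsf ES^{1+\delta}\le K\big(u\log(1/u)\big)^{(1+\delta)/2}$$
for $t$ near $t_0$ and small $u$. Hence $t_0$ is regular. ∎

### 4.3. Critical Times

**Theorem 8.** *The following hold almost surely.*

(i) *The set $\mathcal K\cap\{H>1/2\}$ is at most countable. Hence $\dim\mathcal K\le1/2$, and $\mathcal R$ is dense and has full Lebesgue measure.*

(ii) *$\mathcal K$ is empty if $\alpha=0$. It is also empty if $x^i_{0-}$ has a density $p_0$ with $\alpha e^{K_0T}\|p_0\|_\infty<1$.*

(iii) *In the linear-Gaussian model, $\mathcal K$ is at most countable for every $\alpha$.*

*Proof.* Call $t$ *right-regular* if $(t,t+u)\subset\mathcal R$ for some $u>0$. A right-regular critical time is the left endpoint of a component of $\mathcal R$. There are at most countably many such times. Put
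$$m(t)=\lambda\lim_{\varepsilon\downarrow0}\ \operatorname*{ess\,sup}_{0<x<\varepsilon}p(t,x).$$

(i) Suppose that $m(t)<1$. Choose $\varepsilon$ and $M$ such that $\lambda M<1$ and $p(t,\cdot)\le M$ on $(0,2\varepsilon)$. Apply (13) at time $t+u$ with $R=u$. By (11), Lemma 5 and the right-continuity of $L$,
$$p(t+u,x)\le M+o(1)\quad\text{as }u\downarrow0,\text{ uniformly in }x<\varepsilon.$$
The jump of $L$ at $t+u$ also tends to zero. By Lemma 7, $t$ is right-regular.

If $H(t)>1/2$, then (14) holds with $A=\{t\}$, and Lemma 6 gives $m(t)=0$. This proves countability. The rest follows from $\dim\{H\le1/2\}\le1/2$.

(ii) Apply Lemma 7 with any $\varepsilon>\lambda$. For $\alpha=0$, Lemma 5 supplies the bound $M$. In the second case, the bound on the difference quotients of the flow gives $\lambda p\le\alpha e^{K_0T}\|p_0\|_\infty$.

(iii) It remains to show that times with $m(t)\ge1$ are right-regular. We first show that, almost surely, there are no $t\in(0,T)$ and $\varepsilon>0$ with
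$$\lambda\,\mathsf P(\tau>t,\ X_t\le x)\ge x\quad\text{for all }x\in(0,\varepsilon]. \tag{16}$$
This is related to the lower bounds on jumps in Hambly et al. (2019) and Ledger and Søjmark (2021).

Suppose that (16) holds. A bank with $0<X_t\le\varepsilon$ satisfies $X_{t+u}\le X_t-Z$, where
$$Z=\lambda(L_{t+u}-L_t)-\beta(W_{t+u}-W_t)-(B_{t+u}-B_t)-Ku\Big(1+\max_{u'\le u}|B_{t+u'}-B_t|\Big).$$
Under $\mathsf P$, the variable $Z$ is independent of the past at time $t$. Therefore
$$\lambda(L_{t+u}-L_t)\ge\mathsf E[Z\wedge\varepsilon]=\mathsf EZ-\mathsf E(Z-\varepsilon)^+.$$
The nonrandom part of $Z$ tends to zero with $u$, so the last term is $o(u)$. The loss terms cancel, and we obtain $\liminf_{u\downarrow0}(W_{t+u}-W_t)/u>-\infty$.

This has probability zero at any stopping time less than $T$. For each $x$, the left side of (16) is adapted and right-continuous on $(0,T)$. It suffices to consider rational $x$ and $\varepsilon$, so the set where (16) holds is optional. By the optional section theorem (Dellacherie and Meyer, 1978), this set is almost surely empty.

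In the linear-Gaussian model, $X$ is Gaussian under $\mathsf P$. Given $X_t=x$, it is a fixed Gaussian process plus an affine function of $x$. Survival is a convex event. By (G2), the function
$$\phi(x)=\log(\lambda p(t,x))+cx^2,\qquad c=\frac1{2\operatorname{Var}_{\mathsf P}X_t},$$
is concave.

Let $m(t)\ge1$, so that $\phi(0+)\ge0$. Since (16) fails, there are $x_n\downarrow0$ with $\phi(x_n)<cx_n^2$. Hence $\phi(0+)=0$, and concavity gives $\phi(x)/x\le\phi(x_n)/x_n<cx_n$ for $x>x_n$. Thus $\lambda p(t,x)\le e^{-cx^2}$ for all $x>0$.

By (13),
$$\lambda p(t+u,x)\le e^{K_0u}\,\mathsf E[e^{-cY^2};\ Y>0],$$
where $Y$ is Gaussian with variance $\varsigma^2\in[u/2,2u]$ for small $u$. Choose $z>0$ with $cz^2>4K_0$. If the mean of $Y$ is at most $z\varsigma$, the expectation is at most $\Phi(z)$. Otherwise it is at most $\exp(-cz^2\varsigma^2/(1+2c\varsigma^2))$. So, for small $u>0$,
$$\lambda\|p(t+u,\cdot)\|_\infty\le e^{K_0u}\max\{\Phi(z),e^{-cz^2u/4}\}<1.$$
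This bound is continuous in $u$. By Lemma 7, $t$ is right-regular. ∎

### 4.4. Reduction to the Common Noise

At a regular time, contagion moves the barrier by at most $Ku^{1/2+\delta}$ over time $u$. This function has finite Cameron-Martin norm, which makes its effect negligible.

**Theorem 9.** *Almost surely, for every compact interval $J\subset\mathcal R$, uniformly in $t\in J$ as $r=e^{-s}\downarrow0$,*
$$e^{-F^t(s)-o(s)}\le r^{-1/2}\Delta_r(t)\le e^{-F^t(s-2\log s)+o(s)}. \tag{17}$$
*In particular,*
$$H(t)=\frac12+\liminf_{s\to\infty}\frac{F^t(s)}s\qquad\text{for every }t\in\mathcal R. \tag{18}$$

*Proof.* By Theorem 4(i), $\sup_tF^t(s)\le(\kappa_++1)s$ for large $s$. By compactness, $L$ is Hölder of some order $1/2+\delta$ on a neighbourhood of $J$ that is bounded away from $0$. Fix a small $\varepsilon>0$. Then fix $R\le\varepsilon^3$ so small that this neighbourhood contains $[t-R,t+R]$ for all $t\in J$. The constants $K$ below do not depend on $\varepsilon$, $R$, $s$ or $t$.

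Let $G=\{\hat B^*_R\le\varepsilon\sqrt s\}$, so that $\mathsf P(G^c)\le4e^{-s/(2\varepsilon)}$. Let $s$ be large and $|x|\le e^{-s/2}$. On $G$, (11) gives, for $e^{-s}\le u\le R$,
$$|\hat X^x_u-\hat B_u-\beta\omega^t_u|\le\psi(u):=e^{s/2}(u\wedge e^{-s})+Ku^{1/2+\delta}+K\varepsilon\sqrt s\,u.$$
Take $y_0$ from Lemma 5. Both $\psi$ and $\psi(u)+y_0u/R$ have norm at most $K\varepsilon\sqrt s$ for large $s$.

By Lemma 1(a), $F^t(\log(1/R),s)$ differs from $F^t(s)$ by an amount bounded in $s$ and $t$. Apply Lemma 1(b) to the barriers $\beta\omega^t+\psi$ and $\beta\omega^t-\psi-y_0u/R$. For small $\varepsilon$, the probability of $G^c$ is negligible. We obtain, for large $s$,
$$\mathsf P\big(\hat X^x>0\text{ on }[e^{-s},R]\big)\le e^{-F^t(s)+K\varepsilon s}, \tag{19}$$
$$\mathsf P\big(\hat X^x>0\text{ on }[e^{-s},R],\ y_0\le\hat X^x_R\le K\varepsilon\sqrt s\big)\ge e^{-F^t(s)-K\varepsilon s}. \tag{20}$$

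A bank that is alive at time $t-r$ and has $X_t\in[-\sqrt r,0]$ defaults in $(t-r,t]$. By (12), Lemma 5 and (20),
$$\Delta_r(t)\ge e^{-K_0R}\int_{-\sqrt r}^0\mathsf E\big[p(t-R,\hat X^x_R);\ \hat X^x>0\text{ on }[r,R]\big]dx\ge\sqrt r\,e^{-F^t(s)-K\varepsilon s}.$$

For the upper bound, put $s'=s-2\log s$ and $r'=e^{-s'}=s^2r$. If $\tau\in(t-r,t+r]$, then $X_\tau=0$ by continuity. The path $\beta W-\lambda L$ oscillates by at most $K\sqrt{rs}$ on $[t-r,t+r]$. By Gronwall's lemma, $|X_t|>s\sqrt r$ then forces $B$ to oscillate by at least $s\sqrt r/K$ on that interval. This has probability at most $Ke^{-s^2/K}$.

In the remaining case, $|X_t|\le\sqrt{r'}$ and the bank is alive at time $t-r'$. By (12), Lemma 5 and (19) with $s'$ in place of $s$,
$$\Delta_r(t)\le Ks\sqrt r\,e^{-F^t(s')+K\varepsilon s}+Ke^{-s^2/K}.$$
The last term is negligible, and $\varepsilon$ is arbitrary. This proves (17), and (18) follows. ∎

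Thus two markets with the same $\rho$ and the same common noise have equal local exponents at every time that is regular for both. Their risk aversion, liquidity, initial laws and contagion strengths may all differ.

## 5. Application: Default Clustering in the Interbank Market

### 5.1. The Multifractal Spectrum

Put $h_\pm=\frac12+\kappa_\pm$, $h_0=\frac12+\kappa_0$ and $D=\frac12+\kappa_1$. These numbers depend only on $\rho$. By Theorem 3,
$$\tfrac12<h_-<D<1<h_0<h_+<\infty.$$

**Theorem 10 (Spectrum of default times).** *Let $0<\rho<1$ and $\alpha\ge0$. Consider any solution of (1)-(2) satisfying Assumptions 1 and 2.*

(i) *For each $h\in(h_-,h_+)$, almost surely, for every interval $J\subset(0,T)$,*
$$\dim\{t\in J:H(t)=h\}=1-I\big(h-\tfrac12\big).$$

(ii) *Almost surely, for every compact interval $J\subset\mathcal R$,*
$$\max_{t\in J}\Delta_r(t)=r^{h_-+o(1)},\qquad\min_{t\in J}\Delta_r(t)=r^{h_++o(1)}.$$
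*Hence $H$ takes values in $[h_-,h_+]$ on $\mathcal R$. On $J$, the loss is Hölder of every order below $h_-$ and of no order above it.*

(iii) *Almost surely, $H(t)=h_0$ for Lebesgue-almost every $t$, while $\log\Delta_r(t)/\log r\to D$ for $dL$-almost every $t\in\mathcal R$. The measure $dL$ is singular, and the least dimension of a Borel set carrying it is $D$. In the linear-Gaussian model, the restriction of $dL$ to $\mathcal R$ is its entire non-atomic part.*

*Proof.* (i) By Theorem 8(i), the level set meets $\mathcal K$ in at most countably many points, and $J$ contains an interval of regular times. Apply (18) and Theorem 4(ii).

(ii) By (17) and Theorem 4(i), $r^{h_++o(1)}\le\Delta_r(t)\le r^{h_--o(1)}$ uniformly on $J$. By Theorem 4(ii), for each rational $\kappa\in(\kappa_-,\kappa_+)$ some $t\in J$ has $\Delta_r(t)=r^{1/2+\kappa+o(1)}$. Let $\kappa$ tend to either endpoint.

(iii) The first assertion follows from Theorem 3(i), Fubini's theorem, Theorem 8(i) and (18).

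For the second, fix a compact interval $J\subset\mathcal R$ and $\varepsilon>0$. Let $\delta<\varepsilon/2$ be such that $\kappa_0/\delta$ is a positive integer. For $\kappa\in\{\delta,2\delta,\dots,\kappa_0\}$, put
$$A_n(\kappa)=\{t\in J:\kappa-\delta\le F^t(n)/n\le\kappa\}.$$
For large $n$, let $s>n$ solve $s-2\log s=n$. By Theorem 4(i), $A_n(\kappa)$ is covered by at most $e^{n(1-I(\kappa))+o(n)}$ intervals of length $e^{-s}$. By (17), each such interval meeting $A_n(\kappa)$ has mass at most $e^{-n(1/2+\kappa-\delta)+o(n)}$. Hence
$$dL(A_n(\kappa))\le\exp\big\{n\big(\tfrac12-\kappa-I(\kappa)+\delta\big)+o(n)\big\}.$$

By Theorem 3(iii), if $\delta$ is small enough this is summable in $n$ whenever $|\kappa-\kappa_1|\ge\varepsilon/2$. Using a cover of all of $J$, the set $\{t\in J:F^t(n)\ge\kappa_0n\}$ has mass at most $e^{n(1/2-\kappa_0)+o(n)}$, which is also summable. The Borel-Cantelli lemma and monotonicity in $s$ give $F^t(s)/s\to\kappa_1$ for $dL$-almost every $t\in J$. By (17), the local exponent there exists as a limit and equals $D$.

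On $(0,T)$, the measure $dL$ is therefore carried by $\mathcal K\cup\{H=D\}$, which has dimension at most $D<1$. Part (ii) gives $dL(\mathcal R)>0$, so no set of smaller dimension carries it. The last assertion follows from Theorem 8(iii), since $L$ is continuous on $\mathcal R$. ∎

In particular, $L$ is strictly increasing but has derivative zero almost everywhere. Conditionally on the market, default has no intensity, whatever the strength of contagion and however small $\rho>0$ is.

### 5.2. Moments and Joint Defaults

**Theorem 11.** *In the setting of Theorem 10, almost surely, for every compact interval $J\subset\mathcal R$ and every $q\in\mathbb R$,*
$$\int_J\Delta_r(t)^q\,dt=r^{\zeta(q)+o(1)},\qquad\zeta(q)=\min_{h_-\le h\le h_+}\big\{qh+I(h-\tfrac12)\big\}. \tag{21}$$
*Moreover, for two distinct banks,*
$$\mathbb P\big(\tau^1\in J,\ |\tau^1-\tau^2|\le r\ \big|\ \mathcal F^0_T\big)=r^{\chi(\rho)+o(1)},\qquad\chi(\rho)=\frac{\pi}{\pi+2\arcsin\rho^2}. \tag{22}$$

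*Proof.* **Upper bound in (21).** Put $r=e^{-s}$ and $s'=s-2\log s$, and let $\kappa_0/\delta$ be a positive integer.

Let $q\ge0$ and $\kappa\in\{\delta,2\delta,\dots,\kappa_0\}$. By Theorem 4(i), the times with $F^t(s')/s'\in[\kappa-\delta,\kappa]$ have Lebesgue measure at most $r^{I(\kappa)-o(1)}$. If $\kappa<\kappa_-$, there are eventually none. At these times, (17) gives $\Delta_r(t)\le r^{1/2+\kappa-\delta-o(1)}$. At all remaining times, $\Delta_r(t)\le r^{h_0-o(1)}$. Sum over $\kappa$ and let $\delta\downarrow0$.

Let $q<0$ and $\kappa\in\{\kappa_0,\kappa_0+\delta,\dots\}$. The times with $F^t(s)/s\in[\kappa,\kappa+\delta]$ have measure at most $r^{I(\kappa)-o(1)}$, and eventually only $\kappa\le\kappa_+$ occur. At these times, $\Delta_r(t)\ge r^{1/2+\kappa+\delta+o(1)}$. At all remaining times, $\Delta_r(t)\ge r^{h_0+o(1)}$. Sum as before.

**Lower bound in (21).** Fix a rational $h\in(h_-,h_+)$ and a small $\varepsilon>0$. For $n\ge1$, let $E^n$ be the set of $t\in J$ such that
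$$r^{h+\varepsilon}\le\Delta_r(t)\le r^{h-\varepsilon}\quad\text{for all }r\le1/n.$$
By Theorem 4(ii) and (17), some $E^n$ has dimension greater than $1-I(h-\frac12)-\varepsilon$.

Hausdorff dimension is at most lower box dimension. So, for small $r$, the points of $J$ within distance $r/2$ of $E^n$ have measure at least $r^{I(h-1/2)+\varepsilon}$. If $|t'-t|\le r/2$, then $\Delta_{r/2}(t)\le\Delta_r(t')\le\Delta_{2r}(t)$. The integral is therefore at least
$$K^{-1}r^{qh+I(h-1/2)+(|q|+1)\varepsilon}.$$
Optimizing over $h$ and letting $\varepsilon\downarrow0$ proves (21).

**Joint defaults.** The minimizer in Theorem 3(iv) satisfies $I\le\chi(\rho)<1$, so it lies in $(\kappa_-,\kappa_+)$. Thus $\zeta(2)=1+\chi(\rho)$.

The default times are conditionally independent, so the left side of (22) is $Q_r=\int_J\Delta_r(t)\,dL_t$ for small $r$. Choose compact intervals $J'$ and $J''\subset\mathcal R$, with $J'$ in the interior of $J$ and $J$ in the interior of $J''$. For small $r$, Fubini's theorem gives
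$$\int_{J'}\Delta_{r/2}(t)^2dt\le rQ_r\le\int_{J''}\Delta_r(t)^2dt.$$
Now (22) follows from (21). ∎

For two correlated Brownian motions without contagion, the same wedge exponent appears in the unconditional law of the hitting times (Metzler, 2010). It also governs the mean-square boundary regularity found by Ledger (2014). Equation (22) holds along almost every path of the market, with control and contagion present. It can be inverted as
$$\rho^2=-\cos\big(\pi/(2\chi)\big).$$
Hence the loss on any interval of regular times determines $\rho$, without knowledge of the strategies or of $\alpha$.

## 6. Conclusion

For a large interbank market with constant volatilities and Lipschitz feedback, the common noise makes the conditional law of default singular and multifractal. The spectrum of exponents above $1/2$ depends only on $\rho$. Away from critical times, so do the optimal Hölder exponent and the exponent of nearly simultaneous defaults. Risk aversion and contagion may change how many banks fail and whether cascades occur, but they do not change these exponents.

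We have not obtained a closed form for $I$, described the loss at critical times, or treated state-dependent volatility. It would also be useful to know the smallest time scale at which the spectrum remains visible in a market of $N$ banks.
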